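# A Short Proof of the Risk Bound for Recursive Conditional Spatial Medians and Conditional Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Belitser and Serra (2014) bounded the $L_p$-risk of two recursive algorithms, one following a drifting conditional spatial median and the other a drifting conditional quantile. We give one short, self-contained proof of both bounds. It covers every $p\ge1$ and the same step sizes, and its constants are no larger. The mean shift is linearized one coordinate at a time. Once the accumulated noise is subtracted from the iterates, the bound follows from a scalar induction. No summation by parts and no maximal inequality are needed.

**Keywords:** Conditional quantile; Conditional spatial median; Nonasymptotic bound; Recursive algorithm; Stochastic approximation.

**Subject Classifications:** 62L12; 62L20; 62G20.

## 1. INTRODUCTION

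When data arrive one at a time from a changing source, one often wants a robust estimate of their current location that is cheap to update. On the real line, conditional quantiles are natural targets; cf. Koenker (2005). In higher dimensions, one can take the point of maximal half-space depth (Tukey, 1975). For half-space symmetric distributions (cf. Zuo and Serfling, 2000) this point is the center of symmetry, called here the *spatial median*.

Belitser and Serra (2014) track these targets by procedures of the type introduced by Robbins and Monro (1951), allowing arbitrary dependence between the observations. Their main result, Theorem 3.1, and its one-dimensional counterpart, Theorem 3.2, bound the $L_p$-risk by three terms. These account for the initial error, the noise, and the movement of the target.

Their proof first estimates an inner product involving the mean shift, and uses a planar rotation to turn that estimate into a positive definite matrix. It then expands the error in products of random matrices, applies the Abel transformation, and invokes the maximal inequalities of Burkholder and Davis. The same linearization, expansion, and transformation are used for general gain functions in Belitser and Serra (2013). We know of no other proof of these theorems.

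In this article, two observations replace those steps. First, each coordinate of the median algorithm is a scalar quantile algorithm that is updated at random times. The required matrix is therefore diagonal, and its entries are difference quotients of distribution functions. Second, after the accumulated noise is subtracted, the iterates obey a one-step inequality with deterministic coefficients, in which one can take $L_p$-norms at once. The noise then has to be controlled only at fixed times, which is elementary.

Comparing the iterates with an auxiliary noise process is a known device; see, for example, Tsitsiklis (1994). The closest uses we know are those of Bravo and Cominetti (2024) and Chandak (2026), who subtract a recursively averaged noise when the target is fixed. We subtract the plain partial sums, which also appear in the Abel transformation of Belitser and Serra (2014). Unrolling our recursion (A.1) would recover their expansion; the saving comes from never having to form it. Our proof that the iterates stay bounded condenses theirs, and our noise estimate is the argument of Hoeffding (1963) and Azuma (1967).

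Section 2 describes the model and the algorithms. Section 3 states the results and compares the constants with the original ones, and Section 4 illustrates the bound. The proofs are in Appendix A, apart from the noise estimate, which is in Appendix B.

## 2. PRELIMINARIES

We write $\|x\|_p$ for the $l_p$ norm on $\mathbb R^d$ and $\|x\|=\|x\|_2$. The identity matrix is $\boldsymbol I$, and $I\{\cdot\}$ is an indicator. For $p\ge1$, put $K_p=d^{|1/p-1/2|}$ and $r_p=\max\{1,d^{1/p-1/2}\}\le K_p$. The usual comparison of $l_p$ norms reads

$$\|x\|_p\le r_p\|x\|\le K_p\|x\|_p. \tag{2.1}$$

For a unit vector $w$, let $H(x,w)=\{y: w^Ty\ge w^Tx\}$. Fix an arbitrary orthonormal basis $e_1,\dots,e_d$ of $\mathbb R^d$.

The observations $X_1,X_2,\dots$ take values in $\mathscr X\subset\mathbb R^d$, and $\boldsymbol X_k=(X_1,\dots,X_k)$. The target $\theta_k=\theta_k(\boldsymbol X_{k-1})$ takes values in $\Theta\subseteq\mathscr X$. For spatial medians we assume (A) and (B) below, and for quantiles (B) and (C). The constants $b,B,\delta$ are positive.

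**(A)** Almost surely, the law of $X_k$ given $\boldsymbol X_{k-1}$ is absolutely continuous and half-space symmetric about $\theta_k$; that is, every closed half-space containing $\theta_k$ has mass at least $1/2$. Moreover, for $\epsilon\in(0,\delta]$ and $w\in\{\pm e_1,\dots,\pm e_d\}$,

$$\epsilon b\le \mathbb P\big(X_k\in H(\theta_k-\epsilon w,w)\,|\,\boldsymbol X_{k-1}\big)-1/2\le\epsilon B,\qquad k\in\mathbb N.$$

**(B)** $\sup_{x\in\mathscr X}\|x\|\le C_{\mathscr X}<\infty$ and $\sup_{\theta\in\Theta}\|\theta\|\le C_\Theta\le C_{\mathscr X}$.

**(C)** The dimension is $d=1$, levels $\alpha_k\in(0,1)$ are fixed, and for $0<|\epsilon|\le\delta$, almost surely,

$$b\le\frac{\mathbb P(X_k\le\theta_k+\epsilon\,|\,\boldsymbol X_{k-1})-\alpha_k}{\epsilon}\le B,\qquad k\in\mathbb N.$$

**Remark 2.1.** Condition (A) of Belitser and Serra (2014) concerns all pairs of unit vectors $v,w$, and we keep only the case $v=w=\pm e_j$. We write their condition (C) as a quotient so that the inequalities point the right way for $\epsilon<0$. Their assumptions thus imply ours.

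Take a fixed $\hat\theta_1\in\Theta$ and deterministic step sizes $0\le\gamma_k\le\Gamma$. Let $D_1,D_2,\dots$ be uniform on $\{e_1,\dots,e_d\}$, independent of one another and of the observations. The median algorithm is

$$\hat\theta_{k+1}=\hat\theta_k+\gamma_k\big(I\{X_k\in H(\hat\theta_k,D_k)\}-1/2\big)D_k, \tag{2.2}$$

and the quantile algorithm is

$$\hat\theta_{k+1}=\hat\theta_k+\gamma_k\big(\alpha_k-I\{X_k\le\hat\theta_k\}\big). \tag{2.3}$$

To treat them together, set $\alpha_k=a=1/2$ in the median case, and $D_k=e_1=a=1$ in the quantile case. In both cases $\max\{\alpha_k,1-\alpha_k\}\le a$. Under (A), hyperplanes have conditional probability zero, so both algorithms almost surely take the form

$$\hat\theta_{k+1}=\hat\theta_k+\gamma_kG_k,\qquad G_k=\big(\alpha_k-I\{D_k^TX_k\le D_k^T\hat\theta_k\}\big)D_k. \tag{2.4}$$

Likewise, each of (A) and (C) says that the nondecreasing functions

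$$\varphi_{kj}(t)=\mathbb P\big(e_j^T(X_k-\theta_k)\le t\,|\,\boldsymbol X_{k-1}\big)-\alpha_k,\qquad j=1,\dots,d,$$

almost surely satisfy

$$b\le\varphi_{kj}(t)/t\le B,\qquad 0<|t|\le\delta. \tag{2.5}$$

In (A), take $w=-e_j$ for $t>0$ and $w=e_j$ for $t<0$. By monotonicity, $\varphi_{kj}(0)=0$, and the exceptional null set can be chosen to be the same for all $t$.

## 3. MAIN RESULTS

Let $\mathscr F_k=\sigma(X_1,D_1,\dots,X_k,D_k)$, with $\mathscr F_0$ trivial, and define

$$\delta_k=\hat\theta_k-\theta_k,\qquad T_k=G_k-\mathbb E[G_k|\mathscr F_{k-1}],\qquad C=C_\Theta+\sqrt d\,(C_{\mathscr X}+a\Gamma).$$

One lemma contains everything we need to know about the algorithms.

**Lemma 3.1.** *In both the median and the quantile case, almost surely and for all $k\in\mathbb N$, we have $\|T_k\|\le1$, $\|\delta_k\|\le C$, and*

$$\mathbb E[G_k|\mathscr F_{k-1}]=-\boldsymbol M_k\delta_k\quad\text{for a symmetric }\boldsymbol M_k\text{ with eigenvalues in }[\lambda_1,\lambda_2]. \tag{3.1}$$

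*One can take $\lambda_1=d^{-1}b\min\{1,\delta/C\}$ and $\lambda_2=d^{-1}\max\{B,a/\delta\}$.*

Informally, the estimate is pulled toward the target, on average, with a force comparable to its error.

In the theorems, $0<\lambda_1\le\lambda_2$ may be *any* constants for which (3.1) holds. We put $B_p=1$ for $1\le p\le2$ and $B_p=2(p/e)^{p/2}$ for $p>2$.

**Theorem 3.1.** *Assume (A) and (B), and let $\hat\theta_k$ follow (2.2). If $p\ge1$, $k_0\le k$, and $\gamma_i\lambda_2\le1$ for $k_0\le i\le k$, then*

$$\mathbb E\|\delta_{k+1}\|_p^p\le C_1\exp\Big\{-p\lambda_1\sum_{i=k_0}^k\gamma_i\Big\}+C_2\Big[\sum_{i=k_0}^k\gamma_i^2\Big]^{p/2}+C_3\max_{k_0\le i\le k}\mathbb E\|\theta_{i+1}-\theta_{k_0}\|_p^p, \tag{3.2}$$

*with $C_1=3^{p-1}K_p^pC^p$, $C_3=3^{p-1}K_p^p(1+\lambda_2/\lambda_1)^p$, and $C_2=dB_pC_3$.*

**Theorem 3.2.** *Assume (B) and (C), and let $\hat\theta_k$ follow (2.3). Under the same conditions on $p$, $k_0$, $k$, and the step sizes, (3.2) holds with $d=K_p=1$ and $C=C_\Theta+C_{\mathscr X}+\Gamma$.*

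**Remark 3.1.** These statements contain Theorems 3.1 and 3.2 of Belitser and Serra (2014), constants included.

- Their $C_1$ in the median case has an extra factor $d^{p/2}$, and their $C_2$ in the quantile case has an extra factor $2^p$.
- With $\kappa=\lambda_2/\lambda_1$, they have $1+K_p^2\kappa$ where we have $K_p(1+\kappa)$. The difference is $(K_p-1)(K_p\kappa-1)\ge0$.
- Their value of $B_p$ exceeds $(18p)^p$ for $p>1$. For $p=1$ it is a constant in the Davis inequality, and hence at least $1$.
- Their proofs produce the eigenvalue bounds $\ell/2$ and a number exceeding $2L^2/\ell$, where $\ell=\min\{b/d,\,b\delta/(Cd^{3/2})\}$ and $L=\max\{B,a/\delta\}\ge\ell$. These enclose the interval given in Lemma 3.1, so they are also valid choices in (3.1).

**Remark 3.2.** As in the original statement, the maximum in (3.2) stands outside the expectation. The argument printed in Belitser and Serra (2014) takes a pathwise maximum first. As written, it therefore gives the larger term $\mathbb E\max_i\|\theta_{i+1}-\theta_{k_0}\|_p^p$. Our induction gives the stated form directly, and Section 4.2 shows that the two can be far apart.

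## 4. VARIATIONAL SETUPS FOR THE TARGET

Every consequence of the original theorems remains available, so we give just two illustrations. Neither is used in the proofs. In both, the model depends on a horizon $n$, the constants of Section 2 do not, and $n$ is large enough for the conditions on the step sizes to hold.

### 4.1. Target That Is Hölder Continuous on Average

Suppose that $\mathbb E\|\theta_i-\theta_j\|_p^p\le c\,|(i-j)/n|^{\beta p}$ for $i,j\le n$, where $0<\beta\le1$. Choose

$$m=\big\lceil(\log n)^{2/(2\beta+1)}n^{2\beta/(2\beta+1)}\big\rceil,\qquad \gamma_i=\frac{\log n}{\lambda_1m},\qquad k_0=k-m+1.$$

The terms in (3.2) are at most of order $n^{-p}$, $(m^{-1/2}\log n)^p$, and $(m/n)^{\beta p}$. This recovers the rate in Section 4.3 of Belitser and Serra (2014):

$$\max_{m\le k<n}\mathbb E\|\delta_{k+1}\|_p^p=O\Big(\big(n^{-1}\log^2n\big)^{\beta p/(2\beta+1)}\Big).$$

### 4.2. Target with Rare Excursions

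Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$, and define

$$\theta_1=0,\qquad X_k=\theta_k+U_k,\qquad\theta_{k+1}=I\{X_k-\theta_k>1-2n^{-1/2}\}.$$

Then (B) holds, and (C) holds with $\alpha_k=b=B=1/2$ and $\delta=1$. Here

$$\max_{i\le n}\mathbb E|\theta_{i+1}-\theta_1|^p=n^{-1/2},\qquad \mathbb E\max_{i\le n}|\theta_{i+1}-\theta_1|^p=1-(1-n^{-1/2})^n\to1.$$

With $k_0=1$, $k=n$, and $\gamma_i=(\log n)/(\lambda_1n)$, the bound (3.2) tends to zero. It would not do so with the maximum inside the expectation.

## APPENDIX A: PROOFS OF THE MAIN RESULTS

*Proof of Lemma 3.1.* In the median case $\|G_k\|=1/2$, and in the quantile case $G_k\in[\alpha_k-1,\alpha_k]$. Either way, $\|T_k\|\le1$.

By (2.4), the coordinate $e_j^T\hat\theta_k$ can increase only when it is below $e_j^TX_k\le C_{\mathscr X}$. It can decrease only when it is at least $e_j^TX_k\ge-C_{\mathscr X}$. It starts in $[-C_{\mathscr X},C_{\mathscr X}]$ and moves by at most $a\Gamma$ per step, so $|e_j^T\hat\theta_k|\le C_{\mathscr X}+a\Gamma$ for all $k$. Hence $\|\delta_k\|\le C$.

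The direction $D_k$ equals $e_j$ with probability $1/d$, and the directions are independent of the data. Therefore

$$\mathbb E[G_k|\mathscr F_{k-1}]=-\frac1d\sum_{j=1}^d\varphi_{kj}(t_j)\,e_j,\qquad t_j=e_j^T\delta_k\in[-C,C].$$

For $0<|t|\le\delta$, the quotient $\varphi_{kj}(t)/t$ lies in $[b,B]$ by (2.5). For $\delta<|t|\le C$, monotonicity shows that $\varphi_{kj}(t)$ has the sign of $t$ and that $b\delta\le|\varphi_{kj}(t)|\le a$, so the quotient lies in $[b\delta/C,a/\delta]$. Thus $\varphi_{kj}(t_j)/d=m_jt_j$ with $m_j\in[\lambda_1,\lambda_2]$, where we set $m_j=\lambda_1$ if $t_j=0$. Take $\boldsymbol M_k=\sum_jm_je_je_j^T$. □

*Proof of Theorems 3.1 and 3.2.* For $k_0\le i\le k+1$, put

$$N_i=\sum_{j=k_0}^{i-1}\gamma_jT_j,\qquad H_i=N_i-(\theta_i-\theta_{k_0}),\qquad Y_i=\hat\theta_i-\theta_{k_0}-N_i.$$

Then $\delta_i=Y_i+H_i$ and $H_{k_0}=0$. By (2.4) and (3.1), for $k_0\le i\le k$,

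$$Y_{i+1}=Y_i-\gamma_i\boldsymbol M_i\delta_i=(\boldsymbol I-\gamma_i\boldsymbol M_i)Y_i-\gamma_i\boldsymbol M_iH_i. \tag{A.1}$$

Since $\gamma_i\lambda_2\le1$, the symmetric matrix $\boldsymbol I-\gamma_i\boldsymbol M_i$ has its eigenvalues in $[0,1-\gamma_i\lambda_1]$. Consequently,

$$\|Y_{i+1}\|\le(1-\gamma_i\lambda_1)\|Y_i\|+\gamma_i\lambda_2\|H_i\|.$$

Write $\|Z\|_{L_p}=(\mathbb E\|Z\|^p)^{1/p}$, $\kappa=\lambda_2/\lambda_1$, and $h=\max_{k_0\le i\le k+1}\|H_i\|_{L_p}$. Take $L_p$-norms in the last display, using Minkowski's inequality, and subtract $\kappa h$ from both sides:

$$\|Y_{i+1}\|_{L_p}-\kappa h\le(1-\gamma_i\lambda_1)\big(\|Y_i\|_{L_p}-\kappa h\big).$$

We have $0\le1-\gamma_i\lambda_1\le e^{-\gamma_i\lambda_1}$ and $\|Y_{k_0}\|=\|\delta_{k_0}\|\le C$. Induction on $i$ therefore gives

$$\|\delta_{k+1}\|_{L_p}\le\|Y_{k+1}\|_{L_p}+h\le C\exp\Big\{-\lambda_1\sum_{i=k_0}^k\gamma_i\Big\}+(1+\kappa)h. \tag{A.2}$$

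It remains to bound $h$. Let $\sigma^2=\sum_{i=k_0}^k\gamma_i^2$ and $V^p=\max_{k_0\le i\le k}\mathbb E\|\theta_{i+1}-\theta_{k_0}\|_p^p$. The entries of the $T_j$ are martingale differences bounded by $1$, so Lemma B.1 gives $\mathbb E\|N_i\|_p^p\le dB_p\sigma^p$. By (2.1) and Minkowski's inequality, $r_ph\le K_p\big((dB_p)^{1/p}\sigma+V\big)$. Multiply (A.2) by $r_p\le K_p$ and use (2.1) on its left side:

$$\big(\mathbb E\|\delta_{k+1}\|_p^p\big)^{1/p}\le K_p\Big(Ce^{-\lambda_1\sum_{i=k_0}^k\gamma_i}+(1+\kappa)(dB_p)^{1/p}\sigma+(1+\kappa)V\Big).$$

Now (3.2) follows from $(x+y+z)^p\le3^{p-1}(x^p+y^p+z^p)$ for $x,y,z\ge0$. □

## APPENDIX B: A TECHNICAL RESULT

The following classical estimate is proved here to keep the article self-contained.

**Lemma B.1.** *Let $N=\sum_j\gamma_j\xi_j$ be a finite sum, where the $\xi_j$ are real martingale differences with $|\xi_j|\le1$ and the $\gamma_j$ are constants with $\sum_j\gamma_j^2\le\sigma^2$. Then $\mathbb E|N|^p\le B_p\sigma^p$ for every $p\ge1$.*

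*Proof.* For $p\le2$, Jensen's inequality and orthogonality give $\mathbb E|N|^p\le(\mathbb EN^2)^{p/2}\le\sigma^p$.

Let $p>2$; we may assume $\sigma>0$. By convexity, $e^{s\xi_j}\le\cosh s+\xi_j\sinh s$ for real $s$. The conditional mean of $e^{s\xi_j}$ given the past is therefore at most $\cosh s\le e^{s^2/2}$. Successive conditioning yields

$$\mathbb Ee^{t|N|}\le\mathbb Ee^{tN}+\mathbb Ee^{-tN}\le2e^{t^2\sigma^2/2},\qquad t>0.$$

Since $x^p\le(p/e)^pe^x$ for $x\ge0$, the choice $t=\sqrt p/\sigma$ gives

$$\mathbb E|N|^p\le2t^{-p}(p/e)^pe^{p/2}=2(p/e)^{p/2}\sigma^p.\qquad\square$$
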